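# LOWER BOUNDS FOR HYBRID ALGORITHMS BASED ON CONVEX HULLS OF APPROXIMATE FIXED POINTS, WITH SHARP RATES IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid algorithms of Xu, of Matsushita and Takahashi, and of Shi and Zhu choose the next iterate in the closed convex hull of the points whose fixed point residual is at most $t_n$ times the current residual $r_n$. In this paper, we show how slowly they can converge on bounded domains. Let $t_n=\kappa n^{-a}$ with $\kappa,a>0$. On a domain contained in a Hilbert ball of radius $R$, one has $\limsup r_n/t_n\le 2R$, and a single planar mapping attains this constant. In $\ell_p$, $1<p<\infty$, a single mapping gives $r_n\sim(pt_n)^{1/(p-1)}$. For proximal mappings of $\mathbb R^d$, $d\ge2$, a bound $r_n\ge c\,t_n/(\ln n)^{\gamma}$ with $c>0$ can hold for all large $n$ if and only if $\gamma>2/d$. For any prescribed tolerances, convergence can be arbitrarily slow in a suitable uniformly convex and uniformly smooth plane.

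**Keywords.** Approximate fixed point; Hybrid algorithm; Lower bound; Nonexpansive mapping; Proximal mapping.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 52A27, 65K15.

## 1. Introduction

Let $E$ be a real uniformly convex and uniformly smooth Banach space, let $C\subset E$ be nonempty, bounded, closed, and convex, and let $T:C\to C$ be nonexpansive. We measure how far $z\in C$ is from being fixed by its *residual* $r(z)=\|z-Tz\|$, and we write $r_n=r(x_n)$. A benchmark for reducing the residual is the iteration of Halpern [1],
$$x_{n+1}=\alpha_nx_1+(1-\alpha_n)Tx_n .$$
With suitable $\alpha_n$, it gives $r_n=O(1/n)$ in every normed space [2, 3], and $r_n\le 2\operatorname{dist}(x_1,Fix(T))/n$ in Hilbert spaces [4].

In 2006, Xu [5] proposed the hybrid algorithm
$$\begin{cases}C_n=\overline{co}\{z\in C: r(z)\le t_nr_n\},\\ Q_n=\{z\in C:\langle x_n-z,Jx_1-Jx_n\rangle\ge0\},\\ x_{n+1}=\Pi_{C_n\cap Q_n}x_1,\end{cases}\tag{1.1}$$
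where $J$ is the duality mapping, $\Pi$ is the generalized projection, and the tolerances $t_n>0$ tend to zero. Matsushita and Takahashi [6] gave a version with metric projections. Recently, Shi and Zhu [7] combined the sets $C_n$ and $Q_n$ with Halpern and extragradient steps in order to solve a pseudomonotone equilibrium problem at the same time.

The convergence arguments for these algorithms rest on Bruck's theorem [8] that convex combinations of approximate fixed points are again approximate fixed points. They provide no rate. If $T$ is affine, then $r$ is convex and $r_{n+1}\le t_nr_n$. Both experiments in [7] use affine mappings and $t_n=1/n$, so that $r_n\le r_1/(n-1)!$ there. It is natural to ask how much of this speed survives for nonlinear mappings.

The closest quantitative results we know are upper estimates. They are Zarantonello's inequality [9] in Hilbert spaces and the explicit forms of Bruck's theorem due to Freund and Kohlenbach [10, 11]. It is folklore that a slightly bent segment shows the Hilbert space estimate to have the right order at any one residual level. An algorithm, however, passes through all levels of one mapping, and we have found no lower bound for these algorithms in the literature.

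Call $\{t_n\}$ *regular* if it is nonincreasing, $t_n\to0$, and $t_{n+1}/t_n\to1$. We prove the following.

1. If $E$ is a Hilbert space, $C$ lies in a ball of radius $R$, and $\{t_n\}$ is regular, then $\limsup r_n/t_n\le2R$. One mapping of the unit half-disc gives $r_n/t_n\to2$ for every regular sequence. On that mapping, the algorithms converge to a point that is not fixed whenever $\inf t_n>0$.
2. In $\ell_p$, $1<p<\infty$, one mapping gives $r_n\sim(pt_n)^{1/(p-1)}$ for every regular sequence. For $\ell_3$ and $t_n=1/n$, which are the choices in [7, Example 4.2], this is $\sqrt{3/n}$, slower than Halpern's iteration.
3. For any given tolerances, no rate is valid in all uniformly convex and uniformly smooth planes.
4. For proximal mappings of $\mathbb R^d$, $d\ge2$, and $t_n=\kappa n^{-a}$, the bound $r_n\ge c\,t_n/(\ln n)^\gamma$ can hold for all large $n$ exactly when $\gamma>2/d$.

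The lower bounds hold for all three algorithms with exact projections. For the algorithm of [7], they hold with the zero bifunction and every choice of the remaining parameters. The upper bounds hold for every sequence with $x_{n+1}\in C_n$.

The fourth result takes most of the work, and two of its ingredients have antecedents. The points on shrinking spheres in Theorem 3.5 adapt the nested polygons used by Bolte, Daniilidis, Ley, and Mazet [12] to construct a convex function without the Kurdyka–Łojasiewicz property. In Lemma 3.2, the device of shifting points along normals and packing $\sqrt\varepsilon$-neighborhoods follows Dudley [13].

## 2. Preliminaries

For $x\in E$, $Jx$ is the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Put $\phi(z,x)=\|z\|^2-2\langle z,Jx\rangle+\|x\|^2$. On a nonempty closed convex set $K$, the functions $\phi(\cdot,x)$ and $\|\cdot-x\|$ have unique minimizers, denoted by $\Pi_Kx$ and $P_Kx$. We write $b_+=\max\{b,0\}$ and
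$$F_s=\{z\in C:r(z)\le s\},\qquad K_s=\overline{co}\,F_s.$$
Thus $C_n=K_{t_nr_n}$.

The *proximal mapping* of a proper, lower semicontinuous, convex function $G$ on a Hilbert space sends $x$ to the minimizer $z$ of $G+\frac12\|\cdot-x\|^2$. Equivalently, $x-z\in\partial G(z)$.

**Lemma 2.1.** [14] *A proximal mapping $T$ is nonexpansive, and $I-T=\nabla g$ for a convex function $g$ on the whole space whose gradient is $1$-Lipschitz.*

If $T$ has a fixed point, we normalize $\min g=0$. The inequality $0\le g(z-\nabla g(z))\le g(z)-\frac12\|\nabla g(z)\|^2$ and the convexity of $g$ then give
$$\tfrac12r(z)^2\le g(z)\le r(z)\|z-z^*\|\quad\text{for every fixed point }z^*.\tag{2.1}$$

The next lemma is a standard form of Zarantonello's estimate [9]. We include the proof to fix the constant.

**Lemma 2.2.** *If $E$ is a Hilbert space and $C$ lies in a ball of radius $R$, then $r(x)\le s+\sqrt{2Rs}$ for all $x\in K_s$.*

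*Proof.* By continuity, it suffices to treat a convex combination $x=\sum\lambda_iz_i$ of points $z_i\in F_s$. With $A=I-T$, nonexpansiveness reads $\|Ax-Az_i\|^2\le2\langle Ax-Az_i,x-z_i\rangle$. Hence
$$\sum\lambda_i\|Ax-Az_i\|^2\le2\sum\lambda_i\langle Az_i,z_i-x\rangle\le2s\Big(\sum\lambda_i\|z_i-x\|^2\Big)^{1/2}\le2Rs,$$
because $x$ minimizes $\sum\lambda_i\|z_i-\cdot\|^2$. Thus $\|Ax-Az_i\|\le\sqrt{2Rs}$ for some $i$. □

**Lemma 2.3.** *Let $p>1$, let $\{\tau_n\}$ be regular, and let $\theta_n\to1$.*

(a) *If $a_n\ge0$ and $a_{n+1}\le\theta_n\tau_n^{1-1/p}a_n^{1/p}$, then $\limsup a_n/\tau_n\le1$.*

(b) *If $a_n>0$ and $a_{n+1}=\min\{a_n,\theta_n\tau_n^{1-1/p}a_n^{1/p}\}$, then $a_n/\tau_n\to1$.*

*Proof.* (a) Put $b_n=a_n/\tau_n$. For every $\lambda>1$, we eventually have $b_{n+1}\le\lambda b_n^{1/p}$. Iterating gives $\limsup b_n\le\lambda^{p/(p-1)}$.

(b) Fix $\mu\in(0,1)$ and choose $n_0$ such that $\theta_n\ge\mu^{1-1/p}$ for $n\ge n_0$. For these $n$, we have $a_{n+1}\ge\min\{a_n,\mu\tau_n\}$, and therefore $a_n\ge\min\{a_{n_0},\mu\tau_n\}$. So $\liminf a_n/\tau_n\ge\mu$, and (a) supplies the upper bound. □

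## 3. Main Results

Let $f:C\times C\to\mathbb R$ be a bifunction with $f(z,z)=0$, and let $EP(f,C)$ be the set of $z\in C$ with $f(z,\cdot)\ge0$ on $C$. We treat the three algorithms together.

---

**Algorithm 1.** Hybrid algorithms with convex hulls

**Initialization:** Take $x_1\in C$, $t_n>0$, $\alpha_n\in[0,1]$, and $\lambda_n>0$.

**Iteration Step:** With $C_n$ and $Q_n$ as in (1.1), use one of the following rules.

- Xu [5]: $x_{n+1}=\Pi_{C_n\cap Q_n}x_1$.
- Matsushita–Takahashi [6]: $x_{n+1}=P_{C_n\cap Q_n}x_1$, with $J(x_1-x_n)$ in place of $Jx_1-Jx_n$ in $Q_n$.
- Shi–Zhu [7]: let $x_n'$ minimize $\lambda_nf(x_n,\cdot)+\frac12\phi(\cdot,x_n)$ on $C$, let $x_n''$ minimize $\lambda_nf(x_n',\cdot)+\frac12\phi(\cdot,x_n)$ on $C$, and set
$$x_{n+1}=\Pi_{C_n\cap Q_n}J^{-1}\big(\alpha_nJx_1+(1-\alpha_n)Jx_n''\big).$$

---

A *hull sequence* is any sequence in $C$ with $x_{n+1}\in C_n$ for all $n$. Every sequence generated by Algorithm 1 is a hull sequence. We do not use the convergence theorems of [5, 6, 7].

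All our examples satisfy the following conditions.

(S1) $E=Y\times\mathbb R$, the reflection $\sigma(y,h)=(-y,h)$ is an isometry, and $e=(0,1)$ has norm one.

(S2) $\sigma C=C$ and $T\sigma=\sigma T$.

(S3) $0\in C$, $x_1=h_1e$ with $h_1>0$, and there is $\beta>0$ with $r(he)=\beta h$ for $0\le h\le h_1$.

(S4) If the Shi–Zhu rule is used, then $[0,x_1]\subset EP(f,C)$.

**Remark 3.1.** Condition (S4) is assumed in every example below. It holds for $f\equiv0$, which satisfies all the hypotheses on $f$ in [7].

Under these conditions, the algorithms are governed by the nondecreasing function
$$H(s)=\sup\{h:(y,h)\in F_s\text{ for some }y\}.$$

**Lemma 3.1.** *Under* (S1)–(S4), *each rule in Algorithm 1 is well defined and gives $x_n=h_ne$, where*
$$h_{n+1}=\min\{h_n,H(\beta t_nh_n)\}.\tag{3.1}$$
*In particular, if $0<b\le h_1$ and $H(\beta t_jb)\ge b$ for all $j<n$, then $h_n\ge b$.*

*Proof.* The midpoint of $z=(y,h)$ and $\sigma z$ is $he$. Hence $|h|\le\|z\|$, and $Je$ is the functional $(y,h)\mapsto h$. The set $K_s$ is closed, $\sigma$-invariant, and contained in $\{h\le H(s)\}$. It therefore meets the axis $\mathbb Re$ in a segment that contains $0$ and has upper endpoint $H(s)e$.

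Suppose that $x_n=h_ne$ with $0\le h_n\le h_1$. In the Shi–Zhu rule, (S4) gives $x_n'=x_n''=x_n$. In every rule, the point to be projected is thus $\bar he$ with $h_n\le\bar h\le h_1$. Moreover, $Q_n=C\cap\{h\le h_n\}$ if $h_n<h_1$, and $Q_n=C$ if $h_n=h_1$.

The set $C_n\cap Q_n$ contains $0$. Both this set and the function minimized over it are $\sigma$-invariant, so the unique minimizer lies on the axis. There one minimizes $|h-\bar h|$, which gives (3.1) in both cases. The last assertion follows by induction. □

We begin with the worst case over all nonexpansive mappings.

**Theorem 3.1.** *Let $E$ be a Hilbert space, let $C$ lie in a ball of radius $R>0$, and let $\{t_n\}$ be regular. Then every hull sequence satisfies $\limsup r_n/t_n\le2R$.*

*Proof.* Since $r_n\le2R$, Lemma 2.2 gives $r_{n+1}\le(1+\sqrt{t_n})\sqrt{2Rt_nr_n}$. Apply Lemma 2.3 (a) with $p=2$ and $\tau_n=2Rt_n$. □

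**Theorem 3.2.** *Let $1<p<\infty$, and give $E=Y\times\mathbb R$ the norm $(\|y\|^p+|h|^p)^{1/p}$. Put $C=\{(y,h):\|(y,h)\|\le1,\ h\ge0\}$, $x_1=e$, and $\chi(h)=(1-h^p)^{1/p}$. Consider either of the following cases.*

(i) *$p=2$, $Y=\mathbb R$, and $T(y,h)=(y\chi(h),|y|h)$.*

(ii) *$Y=\ell_p$, so that $E$ is isometric to $\ell_p$, the sequence $\{q_k\}$ enumerates $\mathbb Q\cap(0,1)$, and*
$$T(y,h)=\Big((\chi(q_k)y_k)_k,\ \min\{h,\|(q_ky_k)_k\|\}\Big).$$

*Then $T:C\to C$ is nonexpansive, and Algorithm 1 gives $x_n=r_ne$ with*
$$r_1=1,\qquad r_{n+1}=\min\Big\{r_n,\big(1-(1-t_nr_n)_+^p\big)^{1/p}\Big\}.\tag{3.2}$$
*The iterates converge to a fixed point if and only if $\inf t_n=0$. If $\{t_n\}$ is regular, then $r_n/(pt_n)^{1/(p-1)}\to1$.*

*Proof.* In case (i), on each open quarter-disc the Jacobian of $T$ has orthogonal columns of lengths $1$ and $|y|/\chi(h)\le1$. By continuity, $T$ is nonexpansive on both closed quarter-discs. Splitting a segment where it crosses the axis shows that $T$ is nonexpansive on $C$.

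In case (ii), if two points differ by $(v,\delta)$, the $p$th power of the distance between their images is at most
$$\sum(1-q_k^p)|v_k|^p+\max\Big\{|\delta|^p,\sum q_k^p|v_k|^p\Big\}\le\|v\|^p+|\delta|^p.$$

In both cases, $\|T(y,h)\|\le\|y\|$ and the last coordinate of $T(y,h)$ is nonnegative. So $T(C)\subset C$, and (S1)–(S3) hold with $\beta=1$. Furthermore,
$$r(y,h)\ge(\|y\|^p+h^p)^{1/p}-\|y\|\ge1-\chi(h),$$
since the middle term is nonincreasing in $\|y\|$ and $\|y\|\le\chi(h)$. Equality holds at $z=(\chi(h),h)$ in case (i), and at $z=(\chi(q_k)e_k,q_k)$ in case (ii), where $e_k$ is the $k$th unit vector. Indeed, these points satisfy $\|z\|=1$ and $Tz=\chi(h)z$. It follows that
$$H(s)=\big(1-(1-s)_+^p\big)^{1/p},$$
and Lemma 3.1 yields (3.2).

If $\inf t_n=0$, then $r_n\to0$, because $\{r_n\}$ is nonincreasing and $r_{n+1}\le H(t_n)$. Suppose instead that $t_n\ge t$ for all $n$, where $0<t\le1$. Since $H(s)\ge s^{1/p}$ on $[0,1]$, Lemma 3.1 gives $r_n\ge t^{1/(p-1)}$.

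Finally, $r_n>0$ for all $n$, and $H(s)\sim(ps)^{1/p}$ as $s\to0$. For regular tolerances, Lemma 2.3 (b) therefore applies with $\tau_n=(pt_n)^{1/(p-1)}$. □

**Remark 3.2.** Case (i) attains the constant of Theorem 3.1. For $p\ne2$, case (ii) is a lower bound only, and we do not claim that it is the worst case in $\ell_p$.

**Theorem 3.3.** *Let $t_n>0$ be arbitrary, and let $0<\varepsilon_n\le1/8$ with $\varepsilon_n\to0$. There are a uniformly convex and uniformly smooth norm on $\mathbb R^2$ and a nonexpansive self-mapping of $C=[-1,1]\times[0,1]$ such that Algorithm 1, started at $e$, gives $r_n\ge\varepsilon_n$ for all $n$.*

*Proof.* Put $b_n=\sqrt{2\varepsilon_n}\le1/2$ and $s_n=\varepsilon_n\min_{j\le n}t_j$. For $i\ge2$, let
$$c_i=2^{-i}\min\big(\{1\}\cup\{s_n:b_n>2^{-i}\}\big),$$
which is a minimum of finitely many positive numbers. Choose $c_1>0$ so that $\Phi(h)=\sum_{i\ge1}c_i(|h|-2^{-i})_+^2$ satisfies $\Phi(1)=1$. The function $\Phi$ is even, strictly convex, and of class $C^1$, and $\Phi(b_n)\le s_n$.

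The norm with unit ball $\{y^2+\Phi(h)\le1\}$ is smooth and strictly convex, and uniformly so by compactness. It is nondecreasing in $|y|$ and in $|h|$. Define
$$S(y)=\int_0^y\sqrt{1-\Phi(v)}\,dv,\qquad T(y,h)=\big(S(y),\min\{h,y^2/2\}\big).$$
The function $S$ is $1$-Lipschitz, and the curve $y\mapsto(S(y),y^2/2)$ has unit speed. So both $(y,h)\mapsto(S(y),h)$ and $(y,h)\mapsto(S(y),y^2/2)$ are nonexpansive. An increment of a minimum of two functions is bounded in absolute value by the larger of their absolute increments. Hence $T$ is nonexpansive.

Conditions (S1)–(S3) hold with $\beta=1$. Since $r(b_n,\varepsilon_n)=b_n-S(b_n)\le\Phi(b_n)\le s_n$, we have $H(t_j\varepsilon_n)\ge H(s_n)\ge\varepsilon_n$ for $j\le n$. Lemma 3.1 gives $r_n\ge\varepsilon_n$. □

We now turn to proximal mappings. Slow convergence will force the existence of many points that lie almost on one convex surface, each of them separated from all later ones. The next lemma limits their number.

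**Lemma 3.2.** *Let $d\ge2$ and $0<\varepsilon\le\rho\le D$. Let $z_1,\dots,z_N$ be points of the Euclidean space $\mathbb R^d$ with mutual distances at most $D$. Suppose that vectors with $\|u_k\|=1$ and $\|v_k\|\le1$ satisfy*

(a) *$\langle u_k,z_j-z_k\rangle\le\varepsilon/(8d)$ for all $j,k$;*

(b) *$\langle v_k,z_j-z_k\rangle\le\rho$ for all $j,k$;*

(c) *$\langle v_k,z_j-z_k\rangle\le-\varepsilon$ for $j>k$.*

*Then $N\le M\sqrt\rho\,\varepsilon^{-d/2}$, where $M$ depends only on $d$ and $D$.*

*Proof.* After keeping at least $N/(2d)$ of the indices and permuting or reflecting coordinates, we may assume that the last coordinate of each $u_k$ satisfies $(u_k)_d\ge1/d$. The vectors
$$u_k'=u_k/(u_k)_d,\qquad v_k'=v_k+(1-(v_k)_d)u_k'$$
have last coordinate $1$, and $\langle u_k',z_j-z_k\rangle\le\varepsilon/8$ for all $j$.

Let $I_k$ be the segment from $v_k'$ to $(u_k'+v_k')/2$. Every $\nu\in I_k$ has the form $\mu v_k+\mu'u_k'$ with $\frac12\le\mu\le1$ and $0\le\mu'\le2$. Hence
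$$\langle\nu,z_j-z_k\rangle\le-\varepsilon/4\quad(j>k),\qquad\langle\nu,z_j-z_k\rangle\le\rho+\varepsilon/4\quad(\text{all }j).\tag{3.3}$$

Let $\pi:\mathbb R^d\to\mathbb R^{d-1}$ delete the last coordinate, and put $U_k(w)=(z_k)_d-\frac12\|w-\pi z_k\|^2$ for $w\in\mathbb R^{d-1}$. Suppose that $\nu_d=1$ and $w=\pi(z_k+\nu)+\zeta$. With $\Delta=\pi(z_j-z_k)$, we obtain
$$U_j(w)-U_k(w)=\langle\nu,z_j-z_k\rangle+\langle\zeta,\Delta\rangle-\tfrac12\|\Delta\|^2\le\langle\nu,z_j-z_k\rangle+\tfrac12\|\zeta\|^2.\tag{3.4}$$

Let $W_k$ be the $(\sqrt\varepsilon/2)$-neighborhood of the segment $\pi(z_k+I_k)$, and put $\theta_k=\|v_k'-u_k'\|+\sqrt\varepsilon$. The $(d-1)$-dimensional volume of $W_k$ is at least $c_d\theta_k\varepsilon^{(d-2)/2}$ for some $c_d>0$. All the sets $W_k$ lie in one ball whose radius depends only on $d$ and $D$.

For $w\in W_k$, we have
$$U_j(w)\le U_k(w)-\varepsilon/8\quad(j>k),\qquad\max_jU_j(w)-U_k(w)\le\min\{2\rho,\theta_k^2\}.\tag{3.5}$$
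The bound $\theta_k^2$ comes from (3.4) with $\nu=u_k'$, for which $\|\zeta\|\le\theta_k$. The other two bounds come from (3.3) and (3.4) with $\nu\in I_k$.

Fix $l\in\mathbb Z$, put $\theta=2^l\sqrt\rho$, and consider the indices with $\theta/2<\theta_k\le\theta$. If there are any, then $\theta^2\ge\varepsilon$. For a given $w$, consider those among them with $w\in W_k$. By (3.5), their values $U_k(w)$ are $\varepsilon/8$-separated and lie in an interval of length $\min\{2\rho,\theta^2\}$. So $w$ belongs to at most $17\min\{\rho,\theta^2\}/\varepsilon$ of these sets.

Integrating over $w$ shows that the number of indices in this class is at most a constant times
$$\min\{\rho/\theta,\theta\}\,\varepsilon^{-d/2}=2^{-|l|}\sqrt\rho\,\varepsilon^{-d/2}.$$
Summing over $l$ proves the lemma. □

**Theorem 3.4.** *Let $C$ be a nonempty compact convex subset of the Euclidean space $\mathbb R^d$, $d\ge2$, and let $T$ be a proximal mapping with $T(C)\subset C$. Let $t_n=\kappa n^{-a}$ with $\kappa,a>0$. Then every hull sequence satisfies*
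$$\liminf_{n\to\infty}\frac{r_n(\ln n)^{2/d}}{t_n}=0.$$

*Proof.* Suppose that the lower limit is positive. Let $D=\operatorname{diam}C$, and let $g$ be as in (2.1). The set $F_0$ is nonempty by Brouwer's theorem.

Take a large integer $N$ and put $\varepsilon=N^{-2/d}$. Below, $j$ and $k$ range over $\{2N,\dots,3N-1\}$. The letters $c$ and $M$ denote positive constants that may change from line to line but do not depend on $N$ or on the indices. By our assumption and Theorem 3.1,
$$c\,\varepsilon n^{-a}\le r_n\le Mn^{-a}\qquad(2^{2N}\le n\le2^{3N}).\tag{3.6}$$

**Step 1.** *We select one point at each scale.* For each $k$, there is $n\in[2^k,2^{k+1})$ with $r_{n+1}\ge r_n/2$. Otherwise $r_{2^{k+1}}\le2^{-2^k}r_{2^k}$, which contradicts (3.6) for large $N$. For such an $n$, put
$$w_k=x_{n+1},\qquad b_k=r_{n+1},\qquad\tau_k=2^{-ak},\qquad s_k=2\kappa\tau_kb_k.$$
Then $c\,\varepsilon\tau_k\le b_k\le M\tau_k$. Also $t_nr_n\le s_k$, so $w_k\in K_{s_k}$.

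Since $F_{s_k}$ is compact, Carathéodory's theorem expresses $w_k$ as a convex combination of $d+1$ points of $F_{s_k}$. The function $g$ is convex and $g(w_k)\ge b_k^2/2$. Hence one of these points, say $z_k$ with weight $\mu_k$, satisfies
$$\mu_kg(z_k)\ge b_k^2/(2d+2).$$
Put $\delta_k=g(z_k)/s_k$. Then $\mu_k\delta_k\ge c\,b_k/\tau_k\ge c\,\varepsilon$, while (2.1) gives $\delta_k\le\operatorname{dist}(z_k,F_0)\le D$. In particular, $b_k\le M\delta_k\tau_k$. Using $g(z_k)=2\kappa\delta_k\tau_kb_k$, we find a constant $c_0>0$ such that
$$\mu_k\ge c\,\varepsilon,\qquad\delta_k\ge c_0\varepsilon,\qquad c\,\varepsilon^2\tau_k^2\le g(z_k)\le M\delta_k^2\tau_k^2.\tag{3.7}$$

**Step 2.** *We verify conditions* (a) *and* (b) *of Lemma 3.2.* Put $u_k=\nabla g(w_k)/b_k$, which is a unit vector, and $\bar s=\max_js_j\le M2^{-4aN}$. For every $z\in F_{\bar s}$, convexity and (2.1) give
$$\langle u_k,z-w_k\rangle\le g(z)/b_k\le D\bar s/b_k\le M2^{-aN}/\varepsilon.$$
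This applies to every $z_j$ and to all points in the representation of $w_k$. The weighted mean of $\langle u_k,z-w_k\rangle$ over the latter points is zero. Hence $\mu_k\langle u_k,w_k-z_k\rangle\le M2^{-aN}/\varepsilon$. For large $N$, it follows that
$$\langle u_k,z_j-z_k\rangle\le M2^{-aN}/\varepsilon^2\le c_0\varepsilon/(16d)\quad\text{for all }j,k.\tag{3.8}$$

Next, put $v_k=\nabla g(z_k)/s_k$ and $\rho_N=\max_j\operatorname{dist}(z_j,F_0)$. Since $\bar s\to0$ and $C$ is compact, $\rho_N\to0$. We have $\|v_k\|\le1$ and $\langle v_k,z^*-z_k\rangle\le0$ for all $z^*\in F_0$. Therefore
$$\langle v_k,z_j-z_k\rangle\le\rho_N\quad\text{for all }j,k.\tag{3.9}$$

**Step 3.** *We separate the points and count them.* For $i\ge0$, let $\mathcal B_i$ be the set of indices with $2^ic_0\varepsilon\le\delta_k<2^{i+1}c_0\varepsilon$. For $j,k\in\mathcal B_i$, (3.7) gives
$$g(z_j)/g(z_k)\le M4^{\,i-a(j-k)}.$$
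So there is an integer $L$, independent of $i$ and $N$, such that this ratio is at most $1/2$ whenever $j-k\ge L(i+1)$.

Split $\mathcal B_i$ into residue classes modulo $L(i+1)$. For $j>k$ in the same class,
$$\langle v_k,z_j-z_k\rangle\le\frac{g(z_j)-g(z_k)}{s_k}\le-\frac{\delta_k}2\le-2^{i-1}c_0\varepsilon.$$
If the class is nonempty, then $2^{i-1}c_0\varepsilon\le\rho_N\le D$. By (3.8) and (3.9), Lemma 3.2 applies to the class with parameters $2^{i-1}c_0\varepsilon$ and $\rho_N$. Adding over all classes, we get
$$N\le M\sqrt{\rho_N}\,\varepsilon^{-d/2}\sum_{i\ge0}(i+1)2^{-id/2}\le M\sqrt{\rho_N}\,N.$$
This contradicts $\rho_N\to0$. □

The exponent $2/d$ cannot be increased.

**Theorem 3.5.** *Let $d\ge2$ and $\gamma>2/d$, and let $C$ be the closed Euclidean ball of radius $3$ about $0$ in $\mathbb R^d$. There are a proximal mapping $T$ with $T(C)\subset C$ and a constant $c>0$ with the following property. For every positive nonincreasing sequence $t_n\to0$, Algorithm 1 started at $e$ gives*
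$$r_n\ge\frac{c\,t_n}{(\ln(1/t_n))^{\gamma}}\quad\text{for all large }n.$$

*Proof.* **Step 1.** *We construct separated points in $Y=\mathbb R^{d-1}$.* Put $\omega=\gamma d/2-1>0$. For $l\ge1$, let $R_l=1+l^{-\omega}$ and $\delta_l=R_l-R_{l+1}$. Then $\delta_l<1$, and $\delta_l$ is comparable to $l^{-1-\omega}$.

For each $l$, choose a maximal set of unit vectors in $Y$ whose distinct members satisfy $|\langle u,u'\rangle|\le1-\delta_l$. This set is finite. By maximality, the balls of radius $\sqrt{2\delta_l}$ about its members and their negatives cover the unit sphere. So it has at least $c\,\delta_l^{-(d-2)/2}\ge c'l^{(d-2)/2}$ members.

List these sets one after another as $u_1,u_2,\dots$, and put $y_k=R_lu_k$ when $u_k$ comes from the $l$th set. For such $k$, we have $k\ge c''l^{d/2}$. Hence $\delta_l\ge\varepsilon_k:=c_0k^{-\gamma}$ for some $c_0\in(0,1]$ independent of $k$. Moreover,
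$$|\langle u_k,y_j\rangle|\le R_l-\delta_l\le\|y_k\|-\varepsilon_k\qquad(j>k).\tag{3.10}$$
Indeed, the left side is at most $R_l(1-\delta_l)$ if $u_j$ comes from the same set, and at most $R_{l+1}$ otherwise.

**Step 2.** *We define the mapping.* Put
$$\Psi_k(y)=\sup_{j\ge k}4^{-j}\big(|\langle u_j,y\rangle|-\|y_j\|+\varepsilon_j\big)_+,\qquad G(y,h)=\max\{\Psi_1(y),h^2/2\}.$$
Each $\Psi_k$ is even, convex, and $4^{-k}$-Lipschitz, and $\Psi_k(0)=0$. Let $T$ be the proximal mapping of $G$. Since $G(y,h)\ge h^2/2=G(0,h)$, we have $T(he)=he/2$. In particular, $T0=0$, so $T(C)\subset C$. Conditions (S1)–(S3) hold with $\beta=1/2$.

By (3.10), the terms with $j<k$ vanish at $y_k$. Thus $\Psi_1(y_k)=\Psi_k(y_k)\ge4^{-k}\varepsilon_k$. Put $\eta_k=2^{-k}\sqrt{\varepsilon_k}$, and choose $\xi_k\in\partial\Psi_k(y_k)$, so that $\|\xi_k\|\le4^{-k}$. We have $G(y,h)\ge\Psi_k(y)$ everywhere, with equality at $(y_k,\eta_k)$. Hence $(\xi_k,0)\in\partial G(y_k,\eta_k)$, that is,
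$$T(y_k+\xi_k,\eta_k)=(y_k,\eta_k).$$
The point $(y_k+\xi_k,\eta_k)$ lies in $C$ and has residual at most $4^{-k}$. Therefore
$$H(4^{-k})\ge\eta_k.\tag{3.11}$$

**Step 3.** *We bound the iterates.* For large $n$, let $k$ be the least positive integer with $t_n2^k\sqrt{\varepsilon_k}\ge2$. Then $2\le k\le2\ln(1/t_n)$. For $j\le n$, we have $t_j\eta_k/2\ge4^{-k}$. By (3.11) and Lemma 3.1, $h_n\ge\eta_k$.

The minimality of $k$ gives $t_n2^k\sqrt{\varepsilon_k}<4$. Consequently,
$$r_n=h_n/2\ge\eta_k/2\ge t_n\varepsilon_k/8,$$
and the assertion follows. □

**Remark 3.3.** In infinite dimensions, the logarithmic gain disappears. Steps 2 and 3 apply to $Y=\ell_2$ with $y_k=u_k=e_k$ and $\varepsilon_k=1$. They give a proximal mapping with $r_n\ge t_n/8$ for all large $n$.

## 4. Numerical Examples

Lemma 3.1 gives the iterates below in closed form, so no numerical projections are needed.

**Example 4.1.** Take $t_n=1/n$ and $r_1=1$. The table compares the bound for affine mappings with rounded values of the recursion (3.2).

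| Mapping | $r_2$ | $r_4$ | $r_6$ | $r_8$ | General behavior |
|---|---|---|---|---|---|
| Affine (upper bound) | 1 | 0.167 | 0.008 | 0.0002 | $\le1/(n-1)!$ |
| Theorem 3.2 (i), plane | 1 | 0.703 | 0.462 | 0.327 | $\sim2/n$ |
| Theorem 3.2 (ii), $\ell_3$ | 1 | 0.881 | 0.743 | 0.644 | $\sim\sqrt{3/n}$ |

Thus tests on affine mappings do not indicate the speed on nonlinear ones.

**Example 4.2.** So far, each projection has counted as one step. We show that a single step can also be expensive. Let $E=\mathbb R^m\times\mathbb R$ be Euclidean, let $C=\{\|y\|\le1,\ 0\le h\le1\}$, and let $t_1\in(0,1)$. Put $\eta=t_1/2$ and $x_1=(\eta/2)e$. For $u=0$ or $\|u\|=1$, define
$$T_u(y,h)=\Big(\sqrt{1-\eta^2}\,y,\ \min\big\{h,\eta(|\langle u,y\rangle|-\tfrac12)_+\big\}\Big).$$
As in Theorem 3.2 (ii), $T_u$ is nonexpansive. Its only fixed point is $0$, conditions (S1)–(S3) hold with $\beta=1$, and $t_1r_1=\eta^2$.

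For $u=0$, we have $H(\eta^2)=\eta^2$, so $x_2=t_1x_1$. For $\|u\|=1$, we have $r(u,\eta/2)=1-\sqrt{1-\eta^2}\le\eta^2$, so $x_2=x_1$.

For a given $y$ with $\|y\|\le1$, the unit vectors $u$ with $|\langle u,y\rangle|>1/2$ have normalized measure at most $2\exp(-m/8)$ [15, Lemma 2.2]. Suppose that a deterministic procedure makes fewer than $\frac12\exp(m/8)$ evaluations of $T_0$. Then it receives the same answers from some $T_u$ with $\|u\|=1$. On one of these two mappings, its estimate of $x_2$ has error at least
$$\tfrac12(1-t_1)\operatorname{dist}(x_1,Fix(T)).$$
For $m=200$, this applies to every deterministic procedure using at most $10^{10}$ evaluations.

## 5. Conclusion

For regular tolerances and bounded domains in Hilbert spaces of dimension at least two, the hybrid algorithms of [5, 6, 7] have worst-case residual of order $t_n$, and the best asymptotic constant is attained in the plane. For power tolerances and proximal mappings of $\mathbb R^d$, $d\ge2$, a logarithmic gain occurs along a subsequence, with critical exponent $2/d$. The algorithms can be polynomially slower in $\ell_p$ with $p>2$, and no rate holds over all uniformly convex and uniformly smooth spaces. We have not determined the exact worst-case rate in $\ell_p$ for $p\ne2$.
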